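\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\nul}{null}
\def\E{\mathbb E}\def\R{\mathbb R}\def\Pr{\mathbb P}
\def\la{\langle}\def\ra{\rangle}\def\F{{\rm F}}\def\eps{\varepsilon}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bG{\mathbf G}\def\bI{\mathbf I}
\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bZ{\mathbf Z}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bg{\mathbf g}\def\bh{\mathbf h}
\def\br{\mathbf r}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
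\def\cQ{\mathcal Q}\def\cT{\mathcal T}\def\cJ{\mathcal J}

\title{Local error bounds and convergence rates of regularized randomized algorithms for factorized linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RK-RRK and RGS-RRK algorithms of Du compute the least squares solution of $\bA\bB\bx=\bb$, where $\bA\in\R^{m\times\ell}$ and $\bB\in\R^{\ell\times n}$, that minimizes a strongly convex function. Their convergence theorem requires a global error bound. For sparse solutions and a wide Gaussian factor $\bB$, the known explicit constant in this bound gives a convergence factor exponentially close to one. We prove that a local error bound suffices, that it is necessary for locally uniform linear convergence, and that the local constant gives a convergence factor valid from every starting point. For sparse solutions and arbitrary full rank factors, we obtain a nonasymptotic estimate whose exponential rate does not deteriorate with the smallest nonzero entry of the solution. For Gaussian $\bB$, we determine the local constant up to a dimension-free factor, for sparse, group sparse and low-rank solutions. In the sparse case, the factor $1-e^{-\Omega(\ell)}$ contributed by $\bB$ is replaced by $1-\Theta(1/n)$.
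\end{abstract}

\section{Introduction}

This paper concerns the factorized linear system
\begin{equation}\label{fls}
\bA\bB\bx=\bb,\qquad \bA\in\R^{m\times\ell},\quad \bB\in\R^{\ell\times n},\quad {\rm rank}(\bA)={\rm rank}(\bB)=\ell .
\end{equation}
Given a $\gamma$-strongly convex function $f:\R^n\to\R$, we seek the solution $\bx_\star$ of
\begin{equation}\label{mp}
\min f(\bx)\quad\mbox{subject to}\quad \bx\in\argmin_{\bv\in\R^n}\|\bb-\bA\bB\bv\|_2 .
\end{equation}
By the rank conditions, the constraint is equivalent to $\bB\bx=\by_\star$ with $\by_\star:=\bA^\dag\bb$.

For $f(\bx)=\frac12\|\bx\|_2^2$, Ma, Needell and Ramdas \cite{mnr} alternated randomized Kaczmarz (RK) steps \cite{sv} on $\bA\by=\bb$ and on $\bB\bx=\by$, so that the product $\bA\bB$ is never needed. Zhao, Wang and Zhang \cite{zwz} used randomized Gauss--Seidel (RGS) steps \cite{ll} on the first subsystem, and block and tensor versions were given in \cite{castillo}. Du \cite{du} treated general $f$ by applying the regularized randomized Kaczmarz (RRK) step \cite{sl,cq} to the second subsystem. His main theorem \cite[Theorem 3.1]{du} and its least squares version \cite[Theorem 3.4]{du} assume that $f$ is strongly admissible. This assumption is used through the global error bound
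\begin{equation}\label{global}
\nu\,D_{f,\bz}(\bx,\bx_\star)\le\|\bB(\bx-\bx_\star)\|_2^2\qquad\mbox{for all }\bx\in\R^n,\ \bz\in\partial f(\bx)\cap\ran(\bB^\top),
\end{equation}
where $\nu>0$ and $D_{f,\bz}$ is the Bregman distance. The conclusion is linear convergence in expectation with the factor $(1+\delta/\gamma)\max\{\alpha,\beta\}$ for small $\delta>0$, where
\begin{equation}\label{alphabeta}
\alpha=1-\frac{\sigma_{\min}^2(\bA)}{\|\bA\|_\F^2},\qquad \beta=1-\frac{\gamma\nu}{2\|\bB\|_\F^2}.
\end{equation}
The parameter $\delta$ can be removed by an inequality of Sch\"opfer, Lorenz, Tondji and Winkler \cite{sltw} (see Remark \ref{known}). The factor to improve on is therefore $\max\{\alpha,\beta\}$.

This result has two limitations. First, \eqref{global} must hold everywhere. For a single consistent system, an error bound on the initial level set is enough \cite{sl}. In an alternating method the Bregman distance is not monotone, and for this reason \cite{sltw} assumes that $\partial f$ grows at most linearly. Second, the available value of $\nu$ can be very small. For $f(\bx)=\frac12\|\bx\|_2^2+\lambda\|\bx\|_1$ it is
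\begin{equation}\label{oldnu}
\nu=\tilde\sigma^2\,\frac{\mu}{\mu+2\lambda};
\end{equation}
see \cite{ly,sl} and \cite[Example 3.1]{sltw}. Here $\mu$ is the smallest nonzero magnitude of an entry of $\bx_\star$, and $\tilde\sigma$ is the smallest nonzero singular value among all column submatrices of $\bB$. If $\bB$ is Gaussian and $n/\ell>1$ is fixed, then $\tilde\sigma$ is exponentially small in $\ell$ with high probability \cite{rs}. Yet the experiments in \cite[Section 4.1]{du} show fast convergence for just such matrices. Later accelerated and momentum variants of RRK \cite{tnl,lw} also express their linear rates through an error bound constant. The recent paper \cite{ldy} gives local constants for nonnegative quadratic and entropy objectives, which apply near the solution.

We keep Du's algorithms unchanged and prove the following.
\begin{enumerate}
\item[(i)] For every strongly convex $f$, the constant $\nu$ in \eqref{alphabeta} can be replaced by the local constant $\nu_\star\ge\nu$, which involves only arbitrarily small Bregman distances. No admissibility or growth condition is needed, and the starting point is arbitrary (Theorem \ref{main}). Conversely, $\nu_\star>0$ is necessary for locally uniform linear convergence (Theorem \ref{converse}).
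\item[(ii)] For sparse solutions and all $\bA,\bB$ as in \eqref{fls}, we give an explicit estimate in which $\beta$ is replaced by a number $1-\theta\le1-\tilde\sigma^2/\|\bB\|_\F^2$. The ratio $\lambda/\mu$ moves from the exponential rate into a polynomial prefactor (Theorem \ref{sparse}).
\item[(iii)] Let $\bB$ be Gaussian, and let $\ell$ lie between the usual recovery threshold and $n$, with any fixed relative margin on both sides. Then the factor contributed by $\bB$ is $1-\Theta(1/n)$ for sparse solutions, and $1-\Theta\big(1/(n(1+\lambda/\mu))\big)$ for group sparse and low-rank solutions (Theorem \ref{gauss}).
\end{enumerate}
The proof of (iii) combines the Gaussian estimates of convex recovery theory \cite{crpw,almt} with a bound on the dual variable. That bound is a form of the quotient property, which Wojtaszczyk \cite{woj} used to prove stability of $\ell_1$ minimization. Rates in terms of Gaussian widths were obtained in \cite{ors} for projected gradient descent, which, unlike the present algorithms, is tuned with the value of the regularizer at the solution.

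Section 2 fixes the notation and recalls the algorithms. Section 3 proves (i) and (ii), and section 4 proves (iii). Section 5 closes with the limits of these results.

\section{Preliminaries}

\subsection{Notation}
We write $\bB_{i,:}$ and $\bB_{:,j}$ for a row and a column of a matrix $\bB$, and $\bB_{:,\cJ}$ for the columns indexed by $\cJ$. The symbols $\bB^\dag$, $\|\bB\|_2$, $\|\bB\|_\F$, $\|\bB\|_*$ and $\sigma_{\min}(\bB)$ stand for the pseudoinverse, the spectral, Frobenius and nuclear norms, and the smallest nonzero singular value. Distances are Euclidean, and $t_+=\max\{t,0\}$. The shrinkage function $S_\lambda(t)={\rm sgn}(t)(|t|-\lambda)_+$ acts on vectors entrywise. We set
$$p=\min_i\|\bB_{i,:}\|_2^2/\|\bB\|_\F^2>0 .$$

\subsection{Convex optimization basics}
We use the following standard facts \cite{beck}. The conjugate $f^*$ has a $(1/\gamma)$-Lipschitz gradient, and $\bz\in\partial f(\bx)$ if and only if $\bx=\nabla f^*(\bz)$. For such a pair, the Bregman distance satisfies
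$$D_{f,\bz}(\bx,\bx_\star):=f(\bx_\star)-f(\bx)-\la\bz,\bx_\star-\bx\ra=f^*(\bz)-\la\bz,\bx_\star\ra+f(\bx_\star)\ge\frac\gamma2\|\bx-\bx_\star\|_2^2 .$$
The directional derivative of $f$ is $f'(\bx;\bh)=\max_{\bz\in\partial f(\bx)}\la\bz,\bh\ra$.

We parametrize the pairs in \eqref{global} by $\bz=\bB^\top\bu$, $\bu\in\R^\ell$, and put
$$\bx(\bu)=\nabla f^*(\bB^\top\bu),\quad \bh(\bu)=\bx(\bu)-\bx_\star,\quad \br(\bu)=\bB\bh(\bu),\quad D(\bu)=D_{f,\bB^\top\bu}(\bx(\bu),\bx_\star).$$
The function $D$ is convex with gradient $\br$. For all $i$ and $t$,
\begin{gather}
D(\bu+t\bI_{:,i})\le D(\bu)+t\,r_i(\bu)+\frac{t^2}{2\gamma}\|\bB_{i,:}\|_2^2,\label{smooth}\\
\frac{\gamma\, r_i(\bu)^2}{2\|\bB_{i,:}\|_2^2}\le\frac\gamma2\|\bh(\bu)\|_2^2\le D(\bu).\label{lower}
\end{gather}
A vector $\bx$ is of the form $\bx(\bu)$ exactly when it minimizes $f$ on $\bx+\nul(\bB)$. Hence $\br$ maps $\R^\ell$ onto $\R^\ell$, and $\bx_\star=\bx(\bu_\star)$ for some $\bu_\star$, which need not be unique.

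\begin{definition}[error bound constants]
For $0<\tau\le\infty$, let
$$\nu_\tau=\inf\left\{\frac{\|\br(\bu)\|_2^2}{D(\bu)}\ \Big|\ 0<D(\bu)\le\tau\right\},\qquad \beta_\tau=1-\frac{\gamma\nu_\tau}{2\|\bB\|_\F^2}.$$
The local constants are the monotone limits $\nu_\star=\lim_{\tau\downarrow0}\nu_\tau$ and $\beta_\star=\lim_{\tau\downarrow0}\beta_\tau$. We also set
$$\sigma_\star=\inf\left\{\frac{\|\br(\bu)\|_2}{\|\bh(\bu)\|_2}\ \Big|\ \bh(\bu)\ne\mathbf 0\right\},\qquad \theta=\frac{\sigma_\star^2}{\|\bB\|_\F^2}\le1 .$$
\end{definition}

The best constant in \eqref{global} is $\nu_\infty$. Thus $\beta_\star\le\beta_\tau\le\beta_\infty\le\beta$.

\begin{lemma}\label{basic}
{\rm(a)} For each $L>0$ there is $K(L)>0$ such that $D(\bu)\le K(L)\|\br(\bu)\|_2$ whenever $\|\br(\bu)\|_2\le L$.
{\rm(b)} We have $\beta_\star\ge1-p$.
\end{lemma}
\begin{proof}
(a) Write $\br=\br(\bu)$. Convexity and $D(\bu_\star)=0$ give $\la\bu,\br\ra\ge D(\bu)+\la\bu_\star,\br\ra$. Fenchel's inequality at the point $\bx_\star+2\bB^\dag\br$ gives $D(\bu)\ge2\la\bu,\br\ra-f(\bx_\star+2\bB^\dag\br)+f(\bx_\star)$. Together,
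$$D(\bu)\le f(\bx_\star+2\bB^\dag\br)-f(\bx_\star)-2\la\bu_\star,\br\ra .$$
The claim follows because a finite convex function is Lipschitz on bounded sets.

(b) Let $\bB_{i,:}$ be a shortest row. For $t>0$, choose $\bu_t$ with $\br(\bu_t)=t\bI_{:,i}$. Then $D(\bu_t)\ge\gamma t^2/(2\|\bB_{i,:}\|_2^2)$ by \eqref{lower}, and $D(\bu_t)\to0$ as $t\to0$ by (a). Hence $\nu_\star\le2\|\bB_{i,:}\|_2^2/\gamma$.
\end{proof}

\subsection{The RK-RRK and RGS-RRK algorithms}
Algorithm 1 contains both methods of \cite{du}. The RK option requires $\bb\in\ran(\bA)$, while the RGS option allows any $\bb$. All indices are drawn independently.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} RK-RRK and RGS-RRK \cite{du}\\
\midrule
{\bf Initialize}: $\by^{(0)},\bu^{(0)}\in\R^\ell$, $\bz^{(0)}=\bB^\top\bu^{(0)}$, $\bx^{(0)}=\nabla f^*(\bz^{(0)})$.\\
{\bf for} $k=1,2,\ldots$ {\bf do}\\
\quad RK option: draw $j$ with probability $\|\bA_{j,:}\|_2^2/\|\bA\|_\F^2$ and set\\
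\qquad $\by^{(k)}=\by^{(k-1)}-\|\bA_{j,:}\|_2^{-2}(\bA_{j,:}\by^{(k-1)}-b_j)(\bA_{j,:})^\top$\\[2pt]
\quad RGS option: draw $j$ with probability $\|\bA_{:,j}\|_2^2/\|\bA\|_\F^2$ and set\\
\qquad $\by^{(k)}=\by^{(k-1)}+\|\bA_{:,j}\|_2^{-2}\la\bA_{:,j},\bb-\bA\by^{(k-1)}\ra\bI_{:,j}$\\[2pt]
\quad Draw $i=i_k$ with probability $\|\bB_{i,:}\|_2^2/\|\bB\|_\F^2$ and set\\
\qquad $\bz^{(k)}=\bz^{(k-1)}-\gamma\|\bB_{i,:}\|_2^{-2}(\bB_{i,:}\bx^{(k-1)}-y^{(k)}_i)(\bB_{i,:})^\top$,\quad $\bx^{(k)}=\nabla f^*(\bz^{(k)})$\\
{\bf end}\\
\bottomrule
\end{tabular}
\end{center}

Write $\bz^{(k)}=\bB^\top\bu^{(k)}$, $D_k=D(\bu^{(k)})$, $\br^{(k)}=\br(\bu^{(k)})$ and $\be^{(k)}=\by^{(k)}-\by_\star$. By \eqref{lower}, a bound on $\E[D_k]$ also bounds $\frac\gamma2\E[\|\bx^{(k)}-\bx_\star\|_2^2]$. Let $Y=\|\be^{(0)}\|_2^2$ for the RK option and $Y=\|\bA^\dag\|_2^2\|\bA\be^{(0)}\|_2^2$ for the RGS option, and put $c_0=\gamma Y/(2\|\bB\|_\F^2)$. Then
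\begin{equation}\label{yerr}
\|\be^{(k)}\|_2^2\le Y,\qquad \E[\|\be^{(k)}\|_2^2]\le\alpha^kY .
\end{equation}
The first bound holds because each step applies an orthogonal projection to $\be^{(k-1)}$ (RK) or to $\bA\be^{(k-1)}$ (RGS). The second is the convergence estimate of \cite{sv,ll}.

Let $\E_{k-1}$ denote expectation conditioned on the first $k-1$ iterations. The following inequality is the one in \cite[(23)]{sltw}, written for Algorithm 1.

\begin{lemma}\label{step}
We have $D_k\le D_{k-1}-\Delta_k+\xi_k$, where
$$\Delta_k=\frac{\gamma\,(r^{(k-1)}_{i_k})^2}{2\|\bB_{i_k,:}\|_2^2},\qquad \xi_k=\frac{\gamma\,(e^{(k)}_{i_k})^2}{2\|\bB_{i_k,:}\|_2^2}.$$
Moreover, $\Delta_k\le\frac\gamma2\|\bx^{(k-1)}-\bx_\star\|_2^2\le D_{k-1}$, and
$$\E_{k-1}[\Delta_k]=\frac{\gamma\|\br^{(k-1)}\|_2^2}{2\|\bB\|_\F^2},\qquad \xi_k\le \frac{c_0}p,\qquad \E[\xi_k]\le c_0\alpha^k .$$
\end{lemma}
\begin{proof}
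Let $i=i_k$, $r=r_i^{(k-1)}$ and $e=e_i^{(k)}$. Apply \eqref{smooth} with $t=-\gamma(r-e)/\|\bB_{i,:}\|_2^2$, and use $-(r-e)r+\frac12(r-e)^2=\frac12(e^2-r^2)$. The remaining claims follow from \eqref{lower}, \eqref{yerr} and the distribution of $i_k$.
\end{proof}

\begin{remark}\label{known}
Lemma \ref{step} gives $\E[D_k]\le\beta_\infty\E[D_{k-1}]+c_0\alpha^k$, and so
\begin{equation}\label{nodelta}
\E[D_k]\le\beta_\infty^kD_0+c_0\sum_{j=1}^k\alpha^j\beta_\infty^{k-j}.
\end{equation}
This is the argument of \cite[Theorem 4.2]{sltw}. It removes $\delta$ from Du's estimate, but it does not give convergence when $\nu_\infty=0$.
\end{remark}

\section{Convergence of the algorithms}

\subsection{The case of a general strongly convex function}
In this subsection we replace $\beta_\infty$ by $\beta_\star$. The expected error includes runs that stay far from $\bx_\star$ for a long time, or that are driven away by the errors $\be^{(k)}$. On such a run, each step makes substantial progress with probability at least $p$, and $1-p\le\beta_\star$ by Lemma \ref{basic}. We exploit this with an exponential potential of the kind used in drift analysis \cite{hajek}.

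\begin{theorem}\label{main}
Let $f:\R^n\to\R$ be $\gamma$-strongly convex, and let $\bx_\star$ solve \eqref{mp}. Algorithm $1$ has the following properties.
\begin{enumerate}
\item[\rm(a)] For every $\rho>\max\{\alpha,\beta_\star\}$ and every $L>0$, there is a constant $C$ such that
\begin{equation}\label{linear}
\E[D_k]\le C\rho^k(D_0+c_0)
\end{equation}
for all $k\ge0$ and all starting points with $D_0+c_0\le L$. In particular, from every starting point,
$$\limsup_{k\to\infty}\big(\E[\|\bx^{(k)}-\bx_\star\|_2^2]\big)^{1/k}\le\max\{\alpha,\beta_\star\}.$$
\item[\rm(b)] From every starting point, $\E[D_k]=O(1/k)$, even if $\nu_\star=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\tau,a\in(0,\infty)$. For $t\ge0$, define
$$\psi(t)=\inf\left\{\frac{\gamma\|\br(\bu)\|_2^2}{2\|\bB\|_\F^2}\ \Big|\ D(\bu)\ge\max\{t,\tau\}\right\},\qquad G(t)=\int_0^t\frac{ds}{\psi(s)},\qquad \Phi(t)=te^{aG(t)} .$$
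Since $\br$ is onto, $D$ is unbounded by \eqref{lower}, so $\psi$ is finite. It is nondecreasing, and Lemma \ref{basic}(a) shows that $\psi(0)>0$ and $\psi(t)\to\infty$. Thus $G(t)=o(t)$ as $t\to\infty$. The function $\Phi$ is increasing and satisfies $\Phi(t)\ge t$. On $[0,T]$ it is Lipschitz with constant
$$\Lambda(T)=\big(1+aT/\psi(0)\big)e^{aG(T)},$$
and $\ln\Lambda(T)=o(T)$ as $T\to\infty$.

Suppose that $D_{k-1}\le\tau$. Since $G$ is increasing and $0\le\Delta_k\le D_{k-1}$,
\begin{equation}\label{near}
\E_{k-1}[\Phi(D_{k-1}-\Delta_k)]\le e^{aG(D_{k-1})}\big(D_{k-1}-\E_{k-1}[\Delta_k]\big)\le\beta_\tau\Phi(D_{k-1}).
\end{equation}
Suppose instead that $D_{k-1}>\tau$. Then $\E_{k-1}[\Delta_k]\ge\psi(D_{k-1})$, so some row gives $\Delta_k\ge\psi(D_{k-1})$. This row is drawn with probability at least $p$, and for it
$$G(D_{k-1})-G(D_{k-1}-\Delta_k)\ge\Delta_k/\psi(D_{k-1})\ge1 .$$
Consequently,
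\begin{equation}\label{far}
\E_{k-1}[\Phi(D_{k-1}-\Delta_k)]\le(1-p+pe^{-a})\Phi(D_{k-1}).
\end{equation}

Now let $D_0+c_0\le L$. By Lemma \ref{step} and induction,
$$D_k\le D_{k-1}-\Delta_k+\xi_k\le T_k:=L+kL/p .$$
Hence $\Phi(D_k)\le\Phi(D_{k-1}-\Delta_k)+\Lambda(T_k)\xi_k$. For any $\hat\alpha>\alpha$, there is a constant $C_1$ with $\Lambda(T_k)\alpha^k\le C_1\hat\alpha^k$ for all $k$. With $\phi_k=\E[\Phi(D_k)]\ge\E[D_k]$, we obtain
\begin{equation}\label{phirec}
\phi_k\le\E[\Phi(D_{k-1}-\Delta_k)]+C_1c_0\hat\alpha^k .
\end{equation}

(a) By Lemma \ref{basic}(b), we can choose $\tau$ and $a$ so that $\beta_\tau\le\rho$ and $1-p+pe^{-a}\le\rho$. Take $\hat\alpha\in(\alpha,\rho)$. Then \eqref{near}--\eqref{phirec} give $\phi_k\le\rho\phi_{k-1}+C_1c_0\hat\alpha^k$, and therefore
$$\phi_k\le\rho^k\Big(e^{aG(L)}D_0+C_1c_0\sum_{j\ge1}(\hat\alpha/\rho)^j\Big).$$

(b) Take $\tau=a=1$ and $\hat\alpha\in(\alpha,1)$. If $D_{k-1}\le1$, then Lemma \ref{basic}(a) gives $\|\br^{(k-1)}\|_2\ge D_{k-1}/\max\{1,K(1)\}$. So the first inequality in \eqref{near}, together with \eqref{far}, yields a constant $c_1>0$ such that in both cases
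$$\E_{k-1}[\Phi(D_{k-1}-\Delta_k)]\le\Phi(D_{k-1})-c_1\frac{\Phi(D_{k-1})^2}{1+\Phi(D_{k-1})}.$$
By \eqref{phirec}, the sequence $\phi_k$ is bounded. Jensen's inequality for the convex function $t^2/(1+t)$ now gives constants $c_2,C_2>0$ with
$$\phi_k\le\phi_{k-1}-c_2\phi_{k-1}^2+C_2(k+1)^{-2}.$$
Choose $C_3\ge\max\{\phi_0,2C_2\}$ with $c_2C_3^2/4\ge C_2+2C_3$. We show by induction that $\phi_k\le C_3/(k+1)$. If $\phi_{k-1}\le C_3/(2k+2)$, this follows from $C_2\le C_3/2$. Otherwise $\phi_k\le C_3/k-2C_3/(k+1)^2\le C_3/(k+1)$.
\end{proof}

The next theorem shows that the local condition is necessary on every instance.

\begin{theorem}\label{converse}
Let $f:\R^n\to\R$ be $\gamma$-strongly convex and let $\by^{(0)}=\by_\star$. For all $\tau>0$ and $k\ge1$,
\begin{equation}\label{twosided}
1-4k(1-\beta_\tau)\ \le\ \sup_{\bu^{(0)}:\ 0<D_0\le\tau}\frac{\E[D_k]}{D_0}\ \le\ \beta_\tau^k .
\end{equation}
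Consequently, an estimate \eqref{linear} with some $\rho<1$, $C$ and $L>0$ holds for all starting points with $D_0+c_0\le L$ if and only if $\nu_\star>0$.
\end{theorem}
\begin{proof}
Here $c_0=0$, so $D_k$ is nonincreasing, and the upper bound follows from Lemma \ref{step}. For the lower bound, put $\eta=\gamma/\|\bB\|_\F^2$ and $\Gamma=D_0-\E[D_k]\ge0$. Lemma \ref{step} and the update rule give
$$\sum_{j=0}^{k-1}\E[\|\br^{(j)}\|_2^2]\le\frac{2\Gamma}\eta,\qquad \E[\bu^{(0)}-\bu^{(k)}]=\eta\sum_{j=0}^{k-1}\E[\br^{(j)}].$$
By the convexity of $D$ and the Cauchy--Schwarz inequality,
$$\Gamma\le\la\br^{(0)},\E[\bu^{(0)}-\bu^{(k)}]\ra\le\|\br^{(0)}\|_2\sqrt{2\eta k\Gamma}.$$
Thus $\Gamma\le2\eta k\|\br^{(0)}\|_2^2$. Divide by $D_0$, take the infimum over $\bu^{(0)}$, and use $2\eta\nu_\tau=4(1-\beta_\tau)$. This proves \eqref{twosided}.

If $\nu_\star=0$, then $\beta_\tau=1$ for all $\tau$. The supremum in \eqref{twosided} is then $1$ for every $k$, which excludes \eqref{linear} with $\rho<1$. If $\nu_\star>0$, Theorem \ref{main}(a) applies.
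\end{proof}

\begin{remark}\label{halving}
By \eqref{twosided}, the worst-case number of steps needed to halve an error $D_0\le\tau$ in expectation lies between $1/(8(1-\beta_\tau))$ and $\lceil\ln2/(1-\beta_\tau)\rceil$. For small errors it is therefore of exact order $1/(1-\beta_\star)$.

Theorem \ref{main} gives linear convergence in cases where \eqref{global} fails. For example, let $\bB=\bI$ and $f(\bx)=\frac12\|\bx\|_2^2+\frac14\|\bx\|_2^4$. For every $\bb$, we have $\nu_\infty=0$ because $D$ grows like $\frac34\|\bx\|_2^4$, and $\nu_\star>0$ because $f$ is smooth. More generally, $\nu_\star>0$ whenever $\partial f$ is calm at $\bx_\star$ and the pair $\{\partial f(\bx_\star),\ran(\bB^\top)\}$ is linearly regular \cite[Theorem 3.10]{sl}.
\end{remark}

\subsection{The case $f(\bx)=\frac12\|\bx\|_2^2+\lambda\|\bx\|_1$}
For this objective, Algorithm 1 becomes the RK-RSK or the RGS-RSK algorithm of \cite{du}, and all constants can be made explicit.

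\begin{theorem}\label{sparse}
Let $f(\bx)=\frac12\|\bx\|_2^2+\lambda\|\bx\|_1$ with $\lambda>0$, and suppose that $\bx_\star\ne\mathbf0$. Let $\mu$ be the smallest nonzero magnitude of an entry of $\bx_\star$, and put
$$\kappa=\frac{4\lambda}\mu,\qquad N=\lceil\kappa\rceil+\Big\lceil(1+\kappa)\ln\frac{\|\bx_\star\|_1}\mu\Big\rceil,\qquad \pi_k=\sum_{i=0}^{\min\{k,N\}}\binom ki\theta^i(1-\theta)^{k-i}.$$
Then Algorithm $1$ satisfies
\begin{equation}\label{binomial}
\E[D_k]\le\pi_kD_0+c_0\sum_{j=1}^k\alpha^j\pi_{k-j}.
\end{equation}
Moreover, $\beta_\star\le1-\theta$ and $\sigma_\star\ge\tilde\sigma$.
\end{theorem}
\begin{proof}
Let $\bx=\bx(\bu)$ and $\bh=\bh(\bu)$, and write $\bB^\top\bu=\bx+\lambda\bw$ with $\bw\in\partial\|\cdot\|_1(\bx)$. Then $D(\bu)=H+R$, where
$$H=\tfrac12\|\bh\|_2^2,\qquad R=\lambda\sum_j\big(|x_{\star,j}|-w_jx_{\star,j}\big).$$
The $j$th term of $R$ vanishes unless $x_{\star,j}\neq0$ and $x_jx_{\star,j}\le0$. In that case it lies in $[0,2\lambda|x_{\star,j}|]$, and $|h_j|\ge|x_{\star,j}|\ge\mu$. Hence
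\begin{equation}\label{Rfacts}
0\le R\le2\lambda\|\bx_\star\|_1,\qquad R\le\kappa H,\qquad R>0\ \Rightarrow\ H\ge\mu^2/2 .
\end{equation}
In particular, $D(\bu)=H$ whenever $D(\bu)<\mu^2/2$. This proves $\beta_\star\le1-\theta$.

Define levels by $t_0=0$ and $t_{j+1}=t_j+\max\{\mu^2/2,t_j/\kappa\}$. Then $t_{\lceil\kappa\rceil}\ge2\lambda\mu$, and each further step multiplies the level by at least $1+1/\kappa\ge e^{1/(1+\kappa)}$. So $t_N\ge2\lambda\|\bx_\star\|_1$. By \eqref{Rfacts}, $R>t_j$ implies $H\ge t_{j+1}-t_j$. Therefore
\begin{equation}\label{levels}
(R-t_j)_+\le(D(\bu)-t_{j+1})_+\quad(0\le j<N),\qquad (R-t_N)_+=0 .
\end{equation}

Take $\bu=\bu^{(k-1)}$. Lemma \ref{step} gives $0\le\Delta_k\le H$ and $\E_{k-1}[\Delta_k]\ge\theta H$. The function $s\mapsto(D_{k-1}-s-t_j)_+$ is convex and nonincreasing. Bounding it by its chord over $[0,H]$, we get
$$\E_{k-1}[(D_{k-1}-\Delta_k-t_j)_+]\le(1-\theta)(D_{k-1}-t_j)_++\theta(R-t_j)_+ .$$
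(If $H=0$, both sides vanish.) Put $F_{k,j}=\E[(D_k-t_j)_+]$ for $0\le j\le N$, and $F_{k,N+1}=0$. By Lemma \ref{step} and \eqref{levels},
$$F_{k,j}\le(1-\theta)F_{k-1,j}+\theta F_{k-1,j+1}+c_0\alpha^k,\qquad 0\le j\le N .$$
In vector form, this reads $\mathbf F_k\le\mathbf P\mathbf F_{k-1}+c_0\alpha^k\mathbf 1$, where $\mathbf 1\in\R^{N+1}$ is the vector of ones and $\mathbf P$ is upper bidiagonal with diagonal $1-\theta$ and superdiagonal $\theta$. The matrix $\mathbf P$ is nonnegative, the first entry of $\mathbf P^k\mathbf 1$ is $\pi_k$, and $\mathbf F_0\le D_0\mathbf 1$. Iterating proves \eqref{binomial}.

Finally, $S_\lambda$ is nondecreasing, so
$$\bh=S_\lambda(\bB^\top\bu)-S_\lambda(\bB^\top\bu_\star)=\mathbf T\bB^\top(\bu-\bu_\star)$$
for a nonnegative diagonal matrix $\mathbf T$. If $\mathbf T$ is positive definite, then $\mathbf T\bB^\top(\bB\mathbf T\bB^\top)^{-1}$ is a convex combination of the matrices $\bI_{:,\cJ}(\bB_{:,\cJ})^{-1}$, taken over the nonsingular $\ell\times\ell$ submatrices of $\bB$ \cite{bt}. Its norm is thus at most $1/\tilde\sigma$, and $\|\bB\mathbf T\bB^\top\bv\|_2\ge\tilde\sigma\|\mathbf T\bB^\top\bv\|_2$ for all $\bv$. By continuity, this inequality holds for all nonnegative diagonal $\mathbf T$. Hence $\sigma_\star\ge\tilde\sigma$.
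\end{proof}

\begin{remark}\label{tail}
For $k\ge N$ we have $\pi_k\le(k+1)^N(1-\theta)^{k-N}$. The gap $\theta$ is at least $2+4\lambda/\mu$ times the gap $1-\beta$ obtained from \eqref{oldnu}. Markov's inequality for $2^{-X}$, with $X$ binomial, also gives $\pi_k\le2^N(1-\theta/2)^k$. Thus
\begin{equation}\label{simple}
\E[\|\bx^{(k)}-\bx_\star\|_2^2]\le2^{N+1}(D_0+kc_0)\max\{\alpha,1-\theta/2\}^k .
\end{equation}

No choice of $\nu$ in \eqref{global} removes the dependence on $\lambda/\mu$. Indeed, let $\bB=\bI$, so that $\theta=1/n$, and let $|x_{\star,j}|=\mu$. Replacing the $j$th entry of $\bu_\star$ by $-\lambda\,{\rm sgn}(x_{\star,j})$ gives $\|\br\|_2^2=\mu^2$ and $D=\mu^2/2+2\lambda\mu$. Hence $1-\beta_\infty\le\theta/(1+4\lambda/\mu)$.
\end{remark}

\section{Gaussian factors}

We now evaluate the error bound constants when $\bB$ has independent standard normal entries, as in \cite[Section 4.1]{du}. Let $n=qd_1d_2$ with $d_1\le d_2$, and regard $\bx\in\R^n$ as a list of blocks $\bX_1,\ldots,\bX_q\in\R^{d_1\times d_2}$. Throughout this section,
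\begin{equation}\label{block}
f(\bx)=\frac12\|\bx\|_2^2+\lambda\|\bx\|_\diamond,\qquad \|\bx\|_\diamond=\sum_{i=1}^q\|\bX_i\|_*,\qquad\lambda>0,
\end{equation}
so $\gamma=1$. The norm $\|\cdot\|_\diamond$ is the $\ell_1$ norm if $d_2=1$, the group sparsity norm if $d_1=1$, and the nuclear norm if $q=1$. The unit ball of its dual norm is $\cQ=\{\bx\mid\max_i\|\bX_i\|_2\le1\}$. The map $\nabla f^*$ applies $S_\lambda$ to the singular values of each block, and hence
\begin{equation}\label{moreau}
\|\bx(\bu)\|_2=\dist(\bB^\top\bu,\lambda\cQ).
\end{equation}

\subsection{The convergence rate}
Fix $\bar\bx\ne\mathbf0$, and let $\mu$ be the smallest nonzero singular value among its blocks. For a standard normal vector $\bg\in\R^n$ and $t\ge0$, put
$$J(t)=\E\big[\dist^2\big(\bg,(t/\lambda)\partial f(\bar\bx)\big)\big],\qquad \ell_0=\inf_{t\ge0}J(t).$$
The number $\ell_0$ is the usual estimate of how many Gaussian equations suffice to recover $\bar\bx$ by minimizing $f$ \cite{crpw,almt}. It is bounded explicitly in Remark \ref{final}.

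\begin{theorem}\label{gauss}
For every $\eps\in(0,1)$ there is $c>0$, depending only on $\eps$, with the following property. Let $f$ be given by \eqref{block}, let $\bB$ have independent standard normal entries, and let $\bA^\dag\bb=\bB\bar\bx$. Assume that
$$\ell_0\le(1-\eps)\ell,\qquad \ell\le(1-\eps)n .$$
Then, with probability at least $1-6e^{-c\ell}$, we have $\bx_\star=\bar\bx$ and
$$\theta\ge\frac cn,\qquad \frac{c}{n(1+4\lambda/\mu)}\le1-\beta_\infty\le1-\beta_\star\le\frac4n .$$
On the same event:
\begin{enumerate}
\item[\rm(a)] if $d_2=1$, then $1-\beta_\star\ge c/n$;
\item[\rm(b)] if $\mu$ is a singular value of a block of rank less than $d_2$, then $1-\beta_\star\le\dfrac4{n(1+\lambda/\mu)}$.
\end{enumerate}
\end{theorem}

Case (a) covers sparse vectors. Case (b) covers groups of size at least two and low-rank matrices. In both cases the upper and lower bounds for $1-\beta_\star$ agree up to a factor depending only on $\eps$.

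\subsection{Auxiliary results}
The first lemma extends the bound $R\le\kappa H$ in \eqref{Rfacts} by the argument used for Klein's trace inequality.

\begin{lemma}\label{klein}
If $\bx_\star=\bar\bx$, then $D(\bu)\le\frac12(1+4\lambda/\mu)\|\bh(\bu)\|_2^2$ for all $\bu$.
\end{lemma}
\begin{proof}
Write $\bz=\bB^\top\bu=\bx+\lambda\bw$, where $\bx=\bx(\bu)$ and $\bw\in\partial\|\cdot\|_\diamond(\bx)$. Then
\begin{equation}\label{split}
D(\bu)=\tfrac12\|\bh(\bu)\|_2^2+\lambda\big(\|\bx_\star\|_\diamond-\la\bw,\bx_\star\ra\big).
\end{equation}
Consider corresponding blocks $\bZ,\bX,\bW,\bX_\star$ and their symmetric dilations, such as $\left[\begin{smallmatrix}\mathbf0&\bZ\\ \bZ^\top&\mathbf0\end{smallmatrix}\right]$. Since $S_\lambda$ is odd, the dilation of $\bX$ is obtained by applying $S_\lambda$ to the eigenvalues of the dilation of $\bZ$. So the dilations of $\bX$ and $\bW$ share an orthonormal eigenbasis $(\mathbf p_i)$, with eigenvalues $a_i$ and $w_i\in\partial|\cdot|(a_i)$. Let $(\mathbf q_j)$ be an orthonormal eigenbasis of the dilation of $\bX_\star$, with eigenvalues $s_j$. Each $s_j$ is zero or has modulus at least $\mu$. As in the proof of \eqref{Rfacts}, $|s_j|-w_is_j\le(2/\mu)(a_i-s_j)^2$. The matrix with entries $\omega_{ij}=\la\mathbf p_i,\mathbf q_j\ra^2$ is doubly stochastic, and therefore
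$$2\big(\|\bX_\star\|_*-\la\bW,\bX_\star\ra\big)=\sum_{i,j}\omega_{ij}(|s_j|-w_is_j)\le\frac2\mu\sum_{i,j}\omega_{ij}(a_i-s_j)^2=\frac4\mu\|\bX-\bX_\star\|_\F^2 .$$
Sum over the blocks and use \eqref{split}.
\end{proof}

Put $M(t)=\E[\dist^2(\bg,t\cQ)]$. In the proof of Theorem \ref{gauss}, a scale $t_1$ with $M(t_1)>\ell$ controls the dual variable, and a scale $t_2$ with $J(t_2)<\ell$ controls the primal error. The constant $c$ is independent of the dimensions because the ratio $t_2/t_1$ can be kept bounded.

\begin{lemma}\label{scales}
Under the assumptions of Theorem {\rm\ref{gauss}}, there are $t_1,t_2>0$ such that
$$M(t_1)=(1+\eps)\ell,\qquad J(t_2)\le(1-\eps/2)\ell,\qquad t_2\|\bar\bx\|_2\le\lambda\sqrt\ell,\qquad t_2\le C_\eps t_1,$$
where $C_\eps=1+2\eps^{-2}\big(4+\sqrt{2\ln(12/\eps)}\big)$.
\end{lemma}
\begin{proof}
For a block of $\bar\bx$ with compact singular value decomposition $\mathbf U\mathbf\Sigma\mathbf V^\top$, the subdifferential of the nuclear norm consists of the matrices $\mathbf U\mathbf V^\top+\bW$ with $\mathbf U^\top\bW=\mathbf0$, $\bW\mathbf V=\mathbf0$ and $\|\bW\|_2\le1$ \cite{watson}. Let $\bar\bw$ have the blocks $\mathbf U\mathbf V^\top$, and let $\cT^\perp$ be the subspace defined blockwise by the two linear conditions. Then
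$$\partial f(\bar\bx)=\bar\bx+\lambda\bar\bw+\lambda(\cQ\cap\cT^\perp),\qquad \bar\bx,\bar\bw\in\cT,\qquad\la\bar\bx,\bar\bw\ra\ge0 .$$
The orthogonal projection onto $\cT^\perp$ maps $\cQ$ into itself. Splitting $\bg$ along $\cT$ and $\cT^\perp$ thus gives
\begin{equation}\label{J}
J(t)=\dim\cT+t^2\|\bar\bx/\lambda+\bar\bw\|_2^2+J_0(t),\qquad 0\le J_0(t)\le M(t).
\end{equation}

Next, $M(t)=q\,\E[\sum_i(\sigma_i(\bG)-t)_+^2]$, where $\bG$ is a $d_1\times d_2$ standard normal matrix. For $s\ge0$ we have $\Pr(\|\bG\|_2\ge2\sqrt{d_2}+s)\le e^{-s^2/2}$ \cite{ds}, and so
\begin{equation}\label{Mup}
M(2\sqrt{d_2}+s)\le qd_1\int_0^\infty2ve^{-(s+v)^2/2}\,dv\le2qd_1e^{-s^2/2}.
\end{equation}
Since $\|\bG\|_2\ge|G_{11}|$, we also have
\begin{equation}\label{Mlow}
M(t)\ge q\,\Pr(t+1\le|G_{11}|\le t+2)\ge\tfrac23qe^{-(t+2)^2/2}.
\end{equation}

The function $M$ is continuous and decreases from $n$ to $0$, and $(1+\eps)\ell\le(1-\eps^2)n$. So there is $t_1>0$ with $M(t_1)=(1+\eps)\ell$. The set $\cQ$ lies in the Euclidean ball of radius $\sqrt{n/d_2}$. Hence
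$$M(t)\ge\E\big[(\|\bg\|_2-t\sqrt{n/d_2})_+^2\big]\ge n-2tn/\sqrt{d_2},$$
which implies $t_1\ge\eps^2\sqrt{d_2}/2$. Put $a=\sqrt{2\ln(12d_1/\eps)}$ and $t'=t_1+2+2\sqrt{d_2}+a$. As $a^2\le2d_2\ln(12/\eps)$, we get $t'\le C_\eps t_1$. By \eqref{Mup} and \eqref{Mlow},
$$M(t')\le3d_1e^{-a^2/2}M(t_1)=\frac\eps4M(t_1)\le\frac{\eps\ell}2 .$$

The continuous function $J$ is coercive by \eqref{J}, so it has a minimizer $t_0$. This minimizer is positive because $J(0)=n>\ell_0$. Let $t_2=\min\{t_0,t'\}$. If $t_2=t_0$, then $J(t_2)=\ell_0$. Otherwise \eqref{J} gives $J(t_2)\le\ell_0+M(t')$. In both cases $J(t_2)\le(1-\eps/2)\ell$. Finally, $t_2^2\|\bar\bx\|_2^2/\lambda^2\le J(t_2)\le\ell$ by \eqref{J}.
\end{proof}

We also need Gordon's min--max theorem \cite{gordon} (see also \cite{toh}), in the following form. Let $\bG$ be a standard normal matrix, and let $\bv$ and $\bw$ range over the unit spheres of its domain and codomain. Let $\varphi$ and $\chi$ be continuous functions on these spheres, and let $\bg',\bg''$ be standard normal vectors of the matching sizes. Then $Z=\min_\bv\max_\bw\{\la\bw,\bG\bv\ra+\varphi(\bv)+\chi(\bw)\}$ satisfies
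\begin{equation}\label{gordon}
\E[Z]\ge\E\big[\max_\bw\{\la\bg',\bw\ra+\chi(\bw)\}\big]+\E\big[\min_\bv\{\la\bg'',\bv\ra+\varphi(\bv)\}\big].
\end{equation}
A $1$-Lipschitz function of a standard normal vector has variance at most $1$, and it falls more than $s$ below its mean with probability at most $e^{-s^2/2}$. This applies in particular to $Z$.

\subsection{Proof of Theorem \ref{gauss}}
Put $\zeta=\eps\sqrt\ell/12$. We will take $c\le\eps^2/288$. The probability bound is then vacuous if $\zeta<1$, so assume that $\zeta\ge1$. Let $t_1,t_2$ be as in Lemma \ref{scales}.

\medskip\noindent\emph{Step 1: two uniform inequalities.} We show that, with probability at least $1-2e^{-\zeta^2/2}$,
\begin{align}
\|\bB\bh\|_2+(t_2/\lambda)f'(\bar\bx;\bh)&\ge\zeta\|\bh\|_2&&\mbox{for all }\bh\in\R^n,\label{E1}\\
\dist(\bB^\top\bv,t_1\cQ)&\ge\zeta&&\mbox{for all unit vectors }\bv\in\R^\ell.\label{E2}
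\end{align}

For \eqref{E1}, apply \eqref{gordon} with $\bG=\bB$, $\varphi=(t_2/\lambda)f'(\bar\bx;\cdot)$ and $\chi=0$. The first term on the right is $\E[\|\bg'\|_2]\ge\sqrt\ell-1$. The minimum in the second term is at least $-\dist(-\bg'',(t_2/\lambda)\partial f(\bar\bx))$. Thus
$$\E[Z]\ge\sqrt\ell-1-\sqrt{J(t_2)}\ge3\zeta-1\ge2\zeta .$$

For \eqref{E2}, take $\bG=\bB^\top$, $\varphi=0$ and $\chi=-t_1\|\cdot\|_\diamond$. The function
$$\Psi(\bz)=\max_{\|\bw\|_2=1}\{\la\bz,\bw\ra-t_1\|\bw\|_\diamond\}$$
is $1$-Lipschitz, and $\Psi(\bz)_+=\dist(\bz,t_1\cQ)$. The variance bound gives $\sqrt{M(t_1)}\le(\E[\Psi(\bg)])_++1$. Since $M(t_1)>1$, we obtain
$$\E[Z]\ge\sqrt{M(t_1)}-1-\sqrt\ell\ge3\zeta-1\ge2\zeta .$$
In each case $Z\ge\zeta$ with probability at least $1-e^{-\zeta^2/2}$, which proves the claim.

Chi-square tail bounds show that each of the inequalities
\begin{equation}\label{chi}
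\|\bB\|_\F^2\le2n\ell,\qquad \|\bB\|_\F^2\ge n\ell/2,\qquad \|\bB\bw_1\|_2^2\le2\ell,\qquad\|\bB\bw_2\|_2^2\le2\ell
\end{equation}
fails with probability at most $e^{-\ell/16}$. Here $\bw_1=\bar\bx/\|\bar\bx\|_2$. The unit vector $\bw_2$ is needed only for (b); it depends only on $\bar\bx$ and is specified in Step 3. From now on we assume \eqref{E1}--\eqref{chi}. This event has probability at least $1-6e^{-c\ell}$.

\medskip\noindent\emph{Step 2: lower bounds.} By \eqref{E1}, $f'(\bar\bx;\bh)\ge0$ for $\bh\in\nul(\bB)$, so $\bx_\star=\bar\bx$. Fix $\bu$, and write $\bh=\bh(\bu)$ and $\br=\br(\bu)$. If $\|\bu\|_2\ge\lambda/t_1$, then $\lambda\cQ\subseteq\|\bu\|_2t_1\cQ$, and \eqref{moreau} and \eqref{E2} give $\|\bx(\bu)\|_2\ge\zeta\|\bu\|_2$. In all cases, therefore,
\begin{equation}\label{ubound}
\|\bu\|_2\le\frac\lambda{t_1}+\frac{\|\bx_\star\|_2+\|\bh\|_2}\zeta .
\end{equation}
Strong convexity gives $\la\bB^\top\bu-\bz,\bh\ra\ge\|\bh\|_2^2$ for every $\bz\in\partial f(\bx_\star)$. Hence
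$$f'(\bx_\star;\bh)\le\|\bu\|_2\|\br\|_2-\|\bh\|_2^2 .$$
Suppose that $\|\br\|_2\le\zeta\|\bh\|_2$. When we insert \eqref{ubound}, the term $\|\bh\|_2\|\br\|_2/\zeta$ is absorbed by $-\|\bh\|_2^2$. So $f'(\bx_\star;\bh)\le(\lambda/t_1+\|\bx_\star\|_2/\zeta)\|\br\|_2$. Then \eqref{E1} and Lemma \ref{scales} yield
$$\zeta\|\bh\|_2\le\Big(1+\frac{t_2}{t_1}+\frac{t_2\|\bx_\star\|_2}{\lambda\zeta}\Big)\|\br\|_2\le\Big(1+C_\eps+\frac{12}\eps\Big)\|\br\|_2 .$$
The same bound is trivial if $\|\br\|_2>\zeta\|\bh\|_2$. With \eqref{chi}, we conclude that
$$\theta\ge\frac cn,\qquad c:=\frac{\eps^2}{288\,(1+C_\eps+12/\eps)^2}.$$
Lemma \ref{klein} now gives $1-\beta_\infty\ge\theta/(1+4\lambda/\mu)$, and Theorem \ref{sparse} gives (a).

\medskip\noindent\emph{Step 3: upper bounds.} Suppose that the Hausdorff distance between $\partial f(\bx)$ and $\partial f(\bx_\star)$ is at most $\lambda\zeta/t_2$. Then $f'(\bx;\cdot)\ge0$ on $\nul(\bB)$ by \eqref{E1}, so $\bx=\bx(\bu)$ for some $\bu$. If such points tend to $\bx_\star$, then $D(\bu)\to0$ by Lemma \ref{basic}(a).

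First take $\bx=(1+s)\bx_\star$ with $s\downarrow0$, for which $\partial f(\bx)=\partial f(\bx_\star)+s\bx_\star$. By \eqref{lower} and \eqref{chi}, $\nu_\star\le2\|\bB\bw_1\|_2^2\le4\ell$. Hence $1-\beta_\star\le4/n$.

In case (b), let $\bX_\star$ be the block in question, and let $\mathbf a,\bv$ be left and right singular vectors for $\mu$. Choose a unit vector $\bv'$ with $\bX_\star\bv'=\mathbf0$. Let $\bw_2$ equal $\mathbf a(\bv')^\top$ in this block and zero elsewhere. Obtain $\bx$ from $\bx_\star$ by replacing $\bv$ with $\bv_s=\bv\cos s+\bv'\sin s$ in the singular value decomposition. This multiplies one block on the right by a plane rotation. The corresponding orthogonal map of $\R^n$ preserves $f$ and tends to the identity as $s\downarrow0$, so $\partial f(\bx)\to\partial f(\bx_\star)$. Thus $\bx=\bx(\bu)$ for small $s$.

We have $\|\bh\|_2^2=2\mu^2(1-\cos s)$ and $\bh/\|\bh\|_2\to\bw_2$. Every subgradient $\bW$ of the nuclear norm at the rotated block satisfies $\bW^\top\mathbf a=\bv_s$, and the other singular triples are unchanged. So \eqref{split} becomes
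$$D(\bu)=\tfrac12\|\bh\|_2^2+\lambda\mu(1-\cos s)=\tfrac12(1+\lambda/\mu)\|\bh\|_2^2 .$$
Letting $s\downarrow0$ and using \eqref{chi} gives $\nu_\star\le4\ell/(1+\lambda/\mu)$, and (b) follows. \qed

\begin{remark}\label{final}
Suppose that the ranks of the blocks of $\bar\bx$ sum to $s$ and that all their singular values are at most $\lambda$. Then $\dim\cT\le2sd_2$ and $\|\bar\bx/\lambda+\bar\bw\|_2^2\le4s$. Taking $t=2\sqrt{d_2}+\sqrt{2\ln(qd_1/s)}$ in \eqref{J} and using \eqref{Mup} gives
$$\ell_0\le36sd_2+16s\ln(qd_1/s).$$
This is $O(s\ln(en/s))$ for an $s$-sparse vector and $O(sd_2)$ for a matrix of rank $s$.

For sparse solutions, \eqref{simple} shows that on the event of Theorem \ref{gauss}, for all $k$ and all starting points,
$$\E[\|\bx^{(k)}-\bar\bx\|_2^2]\le2^{N+1}(D_0+kc_0)\max\Big\{\alpha,1-\frac c{2n}\Big\}^k ,$$
where the expectation is over the indices drawn by the algorithm. If $\bA$ has a bounded condition number, then $1-\alpha$ is at least of order $1/\ell\ge1/n$. After an initial phase, each further digit of accuracy then costs $O(n)$ iterations. By Remark \ref{halving}, at least $n/32$ iterations are needed in the worst case to halve a small error. For group sparse and low-rank solutions, \eqref{nodelta} and Remark \ref{halving} give the same two conclusions with $n$ replaced by $n(1+\lambda/\mu)$.
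\end{remark}

\section{Concluding remarks}
The RK-RRK and RGS-RRK algorithms converge for every strongly convex $f:\R^n\to\R$, and a local error bound is exactly what locally uniform linear convergence requires. For a Gaussian factor $\bB$, the local constant is determined up to a dimension-free factor for three common regularizers. The bound on $\nu_\infty$ in Theorem \ref{gauss} does not involve the algorithm, so it can also be used in other analyses that rest on \eqref{global}.

The constant $c$ has not been optimized. Our lower bounds concern the worst-case halving time, so a particular run may have a smaller asymptotic factor. Theorem \ref{gauss} allows an arbitrary component of $\bb$ orthogonal to $\ran(\bA)$, but it does not cover noise inside $\ran(\bA)$. Rank-deficient factors are not treated here.

\end{document}
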